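# How Accurate Can One Mamba Layer Be? Keep $n$-th, Convolution Width, and Longest Increasing Subsequences

Claude

*Autonomous unpublished manuscript*

## Abstract

One Mamba layer can retain the $n$-th token of its input when it is given a positional encoding (PE). Huang et al. (2025) proved this, and observed that trained models fail once the PE is removed. We determine how well the task can be done without PE, placing no limit on embedding size, state size, weights or precision. In particular: (i) on random tokens from a vocabulary of size $V$, the best accuracy of an S6 layer with a linear output is $1/V+\Theta(n^{-1/2})$ at every sequence length $T\ge 2n$, and S4D already attains this order; (ii) the expected number of correct answers at $n$ consecutive positions is at most the expected length of the longest increasing subsequence of a random word; (iii) with a convolution of width $w$, exact solutions exist if and only if $w\ge n$, yet input selectivity permits near-perfect accuracy from $w\approx\log_V T$ when $n=T^{o(1)}$. In the experiment of Huang et al., no choice of size or weights can give the PE-free models an accuracy of $0.562$.

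## 1 Introduction

State Space Models (SSMs) such as Mamba (Gu & Dao, 2023; Dao & Gu, 2024) normally run without positional encoding, and rely on their recurrence to register order. Huang et al. (2025) tested this recurrence on Keep $n$-th, which asks for the $n$-th token at every later position. They proved that Mamba's selective layer (S6) solves the task when its input includes PE. Without PE, their trained S6 and S4D models reached accuracies of $0.08$ and $0.09$, and larger models did about the same. This leaves two questions: (i) how far can that accuracy be improved by any choice of size and weights? (ii) how wide a convolution is needed to replace the PE?

We answer question (i) with matching bounds. The obstruction is combinatorial: the correct answers of the model must form an optimal assignment of tokens to positions, for a cost matrix that does not depend on the order of those tokens. We prove that no cost matrix does better than the one whose optimal assignments are the increasing subsequences. Ulam's problem on the longest increasing subsequence then sets the ceiling.

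Question (ii) has different answers for worst-case and random inputs. On random inputs, it also separates selective from time-invariant layers of unlimited size. Our contributions are as follows:

- We bound the accuracy of every one-layer model with commuting transitions and an affine readout. The bound also covers recall at a distance from a key, and pointer retrieval (Sec. 4.1–4.2).
- We build S4D models that match the ceiling in order, and match its leading constant when the convolution and vocabulary are large (Sec. 4.3).
- We determine which convolution widths allow exact solutions (Sec. 5.1).
- We locate the width at which input selectivity breaks the ceiling (Sec. 5.2).

## 2 Related Work

**Expressivity of SSMs.** Cirone et al. (2024) characterized the functionals that diagonal selective SSMs approximate, and showed that dense transitions give a larger class. We quantify the cost of commuting transitions on a concrete task. Bounds for copying and recall (Jelassi et al., 2024; Arora et al., 2024; Koren et al., 2026) relate performance to model size, and stop constraining a sufficiently large model.

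**Retrieval by Position.** The closest result is due to Kozachinskiy et al. (2026). Given an index followed by $m$ bits, no one-layer SSM of size $m^{o(1)}$ always returns the indexed bit, even at infinite precision. We start from the same affine split of the state. Their model also allows PE, dense transitions and an MLP readout. For our narrower class, we remove the size restriction and obtain tight average-case bounds. Zattra et al. (2026) ruled out an induction-head instance for input-gated models with a scalar state. Our results hold in every dimension.

**Increasing Subsequences.** We use the classical theory (Schensted, 1961; Logan & Shepp, 1977; Vershik & Kerov, 1977) and a bound of O'Donnell & Wright (2016). Our key lemma combines cyclic monotonicity (Rockafellar, 1966) with the leading-term counting used in straightening arguments (Sturmfels, 1990; Baik & Rains, 2001). The information-theoretic step in Thm. 1 follows Russo & Zou (2016) and Xu & Raginsky (2017). Thm. 4 borrows the idea of reconstructing a word from its substrings (Dyer et al., 1994).

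## 3 Preliminaries: One-Layer Models and Keep $n$-th

Tokens lie in $[V]=\{1,\dots,V\}$ with $V\ge2$. A convolution of width $w$ sees the *window* $z_t=(x_{t-w+1},\dots,x_t)$, where $x_s=\bot$ for $s\le0$. A window containing $\bot$ is *padded*. The case $w=1$ means no convolution.

A *one-layer model* computes a state, a vector of $V$ logits, and a prediction:

$$h_t=A(z_t)h_{t-1}+B(z_t),\qquad f_t=C(z_t)h_t+D(z_t),\qquad \hat y_t=\arg\max_v f_t(v).\tag{1}$$

Ties go to the smallest index. The state dimension, $h_0$, and the functions $A,B,C,D$ are arbitrary, except that **the matrices $A(z)$ commute**. The model is *time-invariant* if $A$ is constant.

This class contains all the PE-free one-layer SSM architectures of Huang et al. (2025): Mamba, Mamba-2, Mamba-$\Delta^\top$, and Mamba with an S4D mixer. Their gates, skip connections and output layers are absorbed into $C$ and $D$. Complex diagonal transitions are also included. Our constructions use only the gate-free Mamba block with a ReLU convolution and an S4D or S6 mixer.

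**Task Keep $n$-th.** The tokens are independent and uniform, and the target is $x_n$ for all $n<t\le T$. We write

$$\mathrm{acc}_t=\Pr[\hat y_t=x_n],\qquad \mathrm{Acc}_T=\frac1{T-n}\sum_{t=n+1}^T\mathrm{acc}_t .$$

**Increasing subsequences.** The *content* of a word is its vector of letter counts. Let $\mathrm{lis}(u)$ be the length of a longest weakly increasing subsequence of $u$. Let $\ell(m,V)$ be its mean for uniform $u\in[V]^m$. O'Donnell & Wright (2016) proved that

$$\ell(m,V)\le m/V+2\sqrt m.\tag{2}$$

For a uniform permutation of length $m$, the mean is $(2+o(1))\sqrt m$ (Logan & Shepp, 1977; Vershik & Kerov, 1977). Rounding independent uniform reals to $[V]$ preserves weak order, so

$$\ell(m,V)\ge(2-o(1))\sqrt m\quad\text{as } m\to\infty,\text{ uniformly in }V.\tag{3}$$

## 4 Accuracy Ceiling Analysis

### 4.1 Correct Answers and Increasing Subsequences

Write an input as $\pi p y$, where $|p|=w-1$ and $y$ is nonempty. Every window ending in $y$ lies inside $py$. Unrolling (1) gives the final logits as

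$$f(\pi py)=g+c_\pi,\qquad c_\pi=C(z_{\rm end})\,\Pi\,h(\pi p).\tag{4}$$

Here $g$ depends only on $py$, the matrix $\Pi$ is the product of $A(z)$ over the windows ending in $y$, and $h(\pi p)$ is the state after $\pi p$.

Suppose that $w=1$, that $y$ begins with a word $u$ of length $m<|y|$, and that the prefix $\pi_j$ asks for $u_j$. The vector $g$ can depend on the order of $u$, but not on $j$. The vector $c_j=c_{\pi_j}$ can depend on $j$, but by commutativity not on the order of $u$. Even with the best possible $g$, the number of correct answers is at most

$$L_c(u)=\max_{g\in\mathbb R^V}\#\{j\in[m]:\arg\max(g+c_j)=u_j\}.$$

**Lemma 1.** *Let $c_1,\dots,c_m\in\mathbb R^V$ be arbitrary, and let $u$ be uniform among the words of length $m$ with a given content. Then for every $k$,*

$$\Pr[L_c(u)\ge k]\le\Pr[\mathrm{lis}(u)\ge k].$$

*Equality holds for $c_j(v)=jv$.*

*Proof sketch.* Rearranging the correctly predicted letters strictly lowers $\sum_jc_j(u_j)$. Symmetrizing each word over $k$ such letters therefore gives linearly independent vectors. By Young's rule and the RSK correspondence, they lie in a space whose dimension is the number of words with $\mathrm{lis}\ge k$. The full proof is in App. A.1. ∎

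### 4.2 A Ceiling Independent of Model Size

**Theorem 1.** *Fix a one-layer model of width $w$, and words $\pi_1,\dots,\pi_m,\chi$, which may be empty or contain symbols outside $[V]$. Let $p,u,s$ be independent uniform words over $[V]$ with $|p|=w-1$, $|u|=m$, $|s|\ge w$ and $|pus|\le T$. Then*

$$\sum_{j=1}^m\Pr\big[\hat y(\pi_j\,p\,u\,s\,\chi)=u_j\big]\le\ell(m,V)+\sqrt{\frac{m\mathcal E}{2r}},\qquad r=1+\Big\lfloor\frac{|s|-w}{m+2w-2}\Big\rfloor.$$

*Here $\mathcal E=0$ if $w=1$ or the model is time-invariant, and $\mathcal E=V^w\ln(T+1)$ otherwise.*

*Proof sketch.* When $\mathcal E=0$, combine (4) with Lem. 1. Otherwise $\Pi$ can carry information about the order of $u$. However, it treats $u$ and $r-1$ later stretches of the input symmetrically, so at most a fraction $1/r$ of its entropy concerns $u$. See App. A.2. ∎

In Keep $n$-th, the length of the prefix decides which letter of $u$ is the target.

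**Corollary 1.** *Let $w\le n<T$ and $m=n-w+1$. Every one-layer model satisfies*

$$\mathrm{Acc}_T\le\frac1V+\frac2{\sqrt m}\left(1+\sqrt{\frac{2n\mathcal E}{T-n}}\right)+\frac n{T-n}.\tag{5}$$

*If $w=1$ and $T\ge2n$, then $\mathrm{Acc}_T\le1/V+3/\sqrt n$. If also $n$ divides $T$, then $\mathrm{Acc}_T\le\ell(n,V)/n$.*

Table 1 of Huang et al. (2025) uses $w=1$, $n=5$, $V=128$ and $T=50$. The ceiling there is $\ell(5,128)/5<0.562$.

**Remark 1.** Thm. 1 also covers recalling the token $n$ places after a key, averaged over $m=n-w+1$ consecutive key positions. Let $\pi_j$ end with the key followed by $m-j$ tokens, and let $\chi$ be the query. It covers pointer retrieval too, with $\pi_j$ any encoding of the pointer $j$.

Training minimizes cross-entropy, which has a floor of its own.

**Proposition 1.** *For $w=1$, the cross-entropy loss averaged over any $n$ consecutive positions after $n$ is at least $\mathbb E\,H(\nu)$. Here $H$ is entropy and $\nu$ is the empirical distribution of $n$ uniform tokens.*

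This is the loss of a predictor that knows the $n$ candidate tokens but not their order. For $n=5$ and $V=128$, that predictor has accuracy close to $0.2$. The PE-free S4D models of Huang et al. plateau at $0.20$ for $T=10$, although we prove nothing about training.

### 4.3 1-Layer S4D Reaches the Ceiling

**Theorem 2.** *Let $w\le n<T$ and $m=n-w+1$. Each of the following is achieved by a one-layer model with an S4D mixer.*

*(a) $\mathrm{Acc}_T\ge1/V+1/(100\sqrt m)$.*

*(b) If $w\ge m$, then $\sum_t\mathrm{acc}_t=\ell(m,V)$ over any prescribed $m$ consecutive positions in $[n+w,T]$.*

*(c) If $m$, $V/\sqrt m$ and $w/\sqrt m$ tend to infinity and $T\ge n+m$, then $\mathrm{Acc}_T\ge(2-o(1))/\sqrt m$.*

*Proof sketch.* Divide the lags into blocks and give each block a part of the vocabulary, reusing the parts cyclically. A bias depending on $t$ selects the part that belongs to the target's block. Within that part, the model predicts the block's most frequent token for (a), or follows a longest increasing subsequence for (c). Part (b) uses a single block. See App. B. ∎

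Thus, without convolution, for all $n\ge1$, $V\ge2$ and $T\ge2n$,

$$\frac1{100\sqrt n}\;\le\;\sup_{\rm S4D}\mathrm{Acc}_T-\frac1V\;\le\;\sup_{\text{models (1)}}\mathrm{Acc}_T-\frac1V\;\le\;\frac3{\sqrt n}.$$

Selectivity improves the advantage over guessing by at most a constant factor. Part (b) shows that Thm. 1 can hold with equality. Part (c), with $T$ large, shows that the constant $2$ in (5) is optimal.

## 5 Convolution Width Analysis

### 5.1 1-Layer Mamba Solves Keep $n$-th Exactly If and Only If $w\ge n$

The *gap ratio* of an exact solution is the largest difference between two logits of an output, divided by the smallest winning margin. Both are taken over all inputs and all $n<t\le T$.

**Theorem 3.** *Let $T\ge n+w+1$.*

*(a) If $n<w$, an S4D model solves Keep $n$-th with gap ratio $1$.*

*(b) If $n=w$, an S4D model solves it, but every one-layer solution has gap ratio at least $\binom k{\lfloor k/2\rfloor}-1$, where $k=\lfloor T/w\rfloor-1$.*

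*(c) If $n>w$, no one-layer model solves it.*

*Proof sketch.* Part (c) applies Lem. 1 to two words with the same multiset of windows. For (b), the range of a logit difference over words of fixed content grows at least as fast as Pascal's triangle. See App. C.1. ∎

### 5.2 Selectivity Breaks the Ceiling at Logarithmic Width

The term $\mathcal E$ in (5) cannot be dropped.

**Theorem 4.** *For $2\le w\le n<T$, some one-layer Mamba model has $\mathrm{Acc}_T\ge1-nT/V^{w-1}$.*

*Proof sketch.* The accumulated step size $\sum_t\Delta(z_t)$ can encode the multiset of windows. If the early substrings of length $w-1$ never recur, overlapping the windows recovers $x_1\cdots x_n$. See App. C.2. ∎

**Corollary 2.** *Fix $V$ and $\varepsilon>0$. Let $T\to\infty$ with $n/\log T\to\infty$ and $n=T^{o(1)}$, and let $w\le n$. The best accuracy of one-layer Mamba is*

$$\begin{cases}1/V+\Theta(n^{-1/2})&\text{if }w\le(1-\varepsilon)\log_VT,\\[2pt] 1-o(1)&\text{if }w\ge(1+\varepsilon)\log_VT.\end{cases}$$

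*With an S4D mixer, gated or not, it is $1/V+\Theta((n-w+1)^{-1/2})$ for every $w\le n$.*

In this regime, a constant advantage over guessing requires width $n-O(1)$ with a time-invariant mixer, and only about $\log_VT$ with a selective one.

## 6 Conclusion and Future Work

Without PE, one Mamba layer fails on Keep $n$-th for a reason that size cannot repair. Longest increasing subsequences govern its best accuracy. Input selectivity changes the order of that accuracy only when the convolution is wide enough relative to the sequence length.

The ceiling concerns one layer with an affine readout. It does not cover deeper models, MLP readouts or non-commuting transitions. Our constructions use large widths and weights, so they establish tightness rather than efficiency. The optimal constant for $w=1$ remains open, as does whether it is the same for S6 and S4D.

## Impact Statement

This work is theoretical, and we expect no direct societal consequences.

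## References

- Arora, S., et al. Simple linear attention language models balance the recall-throughput tradeoff. ICML, 2024.
- Baik, J., Rains, E. Algebraic aspects of increasing subsequences. *Duke Math. J.*, 2001.
- Cirone, N. M., et al. Theoretical foundations of deep selective state-space models. NeurIPS, 2024.
- Dao, T., Gu, A. Transformers are SSMs. ICML, 2024.
- Dyer, M., Frieze, A., Suen, S. The probability of unique solutions of sequencing by hybridization. *J. Comput. Biol.*, 1994.
- Gu, A., Dao, T. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
- Huang, N., Sarabia, M., Moudgil, A., Rodríguez, P., Zappella, L., Danieli, F. Understanding input selectivity in Mamba. ICML, 2025.
- Jelassi, S., et al. Repeat after me: Transformers are better than state space models at copying. ICML, 2024.
- Koren, Y., et al. On the recall scaling laws in Mamba. arXiv:2609.07681, 2026.
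- Kozachinskiy, A., Opazo, V., Urrutia, F. Indexing: the beginning and the end. arXiv:2607.22361, 2026.
- Logan, B., Shepp, L. A variational problem for random Young tableaux. *Adv. Math.*, 1977.
- McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- O'Donnell, R., Wright, J. Efficient quantum tomography. STOC, 2016. arXiv:1508.01907.
- Rockafellar, R. T. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 1966.
- Russo, D., Zou, J. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- Sagan, B. *The Symmetric Group*, 2nd ed. Springer, 2001.
- Schensted, C. Longest increasing and decreasing subsequences. *Canad. J. Math.*, 1961.
- Sturmfels, B. Gröbner bases and Stanley decompositions of determinantal rings. *Math. Z.*, 1990.
- Vershik, A., Kerov, S. Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tableaux. *Soviet Math. Dokl.*, 1977.
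- Xu, A., Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
- Zattra, R., et al. Where should a gate look? Input vs. state gating in diagonal state space models. arXiv:2611.11336, 2026.

## A Proofs of the Ceiling

### A.1 Proof of Lemma 1

Fix a content $\mu$ and $1\le k\le m$. Let $M^\mu$ be the real vector space with a basis vector $e_u$ for each word of content $\mu$. The group $S_m$ acts on it by permuting positions. Let $K_{\lambda\mu}$ count semistandard tableaux of shape $\lambda$ and content $\mu$, and let $f^\lambda$ count standard tableaux of shape $\lambda$. We use two classical facts (Sagan, 2001).

- **Young's rule.** The irreducible representation indexed by $\lambda$ has dimension $f^\lambda$ and occurs $K_{\lambda\mu}$ times in $M^\mu$. Moreover, $K_{\lambda\mu}=0$ unless $\lambda_1\ge\max_v\mu_v$.
- **RSK.** Exactly $K_{\lambda\mu}f^\lambda$ words of content $\mu$ have RSK shape $\lambda$, and each has $\mathrm{lis}=\lambda_1$.

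**Step 1: Correct Answers Form a Unique Optimal Assignment.** Give each word the weight $W(u)=\sum_jc_j(u_j)$. Suppose $L_c(u)\ge k$. Choose $g$ and a set $S_u$ of $k$ positions with $\arg\max(g+c_j)=u_j$ for all $j\in S_u$.

Let $u'$ be obtained by permuting the letters in $S_u$. The terms involving $g$ cancel, so

$$W(u)-W(u')=\sum_{j\in S_u}\big[(g+c_j)(u_j)-(g+c_j)(u'_j)\big]\ge0.$$

If equality holds, each $u'_j$ with $j\in S_u$ is also a maximizer. The tie-breaking rule then gives $u'_j\ge u_j$. The letters have the same sum, so $u'=u$. Hence $u'\ne u$ implies $W(u')<W(u)$.

**Step 2: Linear Independence.** For each $u$ with $L_c(u)\ge k$, put

$$\xi_u=\sum_{\sigma\in\mathrm{Sym}(S_u)}e_{\sigma u}.$$

By Step 1, $\xi_u$ is a positive multiple of $e_u$ plus basis vectors of strictly smaller weight. Ordering the words by weight makes this family triangular, so it is linearly independent.

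**Step 3: Dimension Count.** The vector $\xi_u$ is fixed by $\mathrm{Sym}(S_u)$. The representation it generates is therefore a quotient of

$$\mathrm{Ind}_{\mathrm{Sym}(S_u)}^{S_m}\mathbf 1\cong M^{(k,1,\dots,1)}.$$

By Young's rule, all its irreducible constituents have $\lambda_1\ge k$. So every $\xi_u$ lies in the sum of the isotypic components of $M^\mu$ with $\lambda_1\ge k$. Consequently,

$$\#\{u:L_c(u)\ge k\}\le\sum_{\lambda_1\ge k}K_{\lambda\mu}f^\lambda=\#\{u:\mathrm{lis}(u)\ge k\}.$$

**Step 4: Equality.** Let $c_j(v)=jv$. Extend a weakly increasing subsequence of $u$ to a weakly increasing map $\phi:[m]\to[V]$. Define $g$ by $g(1)=0$ and

$$g(v+1)-g(v)=-\#\{i:\phi(i)\le v\}-\tfrac12.$$

The increment of $g+c_j$ from $v$ to $v+1$ is positive if $v<\phi(j)$ and negative otherwise. Its unique maximizer is therefore $\phi(j)$. This gives $L_c(u)\ge\mathrm{lis}(u)$ for every $u$, and Step 3 forces equality. ∎

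### A.2 Proof of Theorem 1

Apply (4) with $y=us\chi$ and $c_j=c_{\pi_j}$. The vector $g$ is common to all $m$ inputs, so the number of correct answers is at most $L_c(u)$.

**Step 1: The Cases With $\mathcal E=0$.** Since $|s|\ge w$, the last window does not meet $u$. If $w=1$, then $\Pi$ depends on $u$ only through its content. If $A$ is constant, $\Pi$ does not depend on $u$. In either case, conditioning on $p$, $s$ and the content of $u$ fixes $c$. Lem. 1 then gives $\mathbb EL_c(u)\le\ell(m,V)$.

**Step 2: The Transitions Reveal Little About $u$.** In the general case, cut $r$ consecutive blocks $p^iu^iq^i$ from the start of $pus$, with $|p^i|=|q^i|=w-1$ and $|u^i|=m$. Then $p^1=p$ and $u^1=u$. The choice of $r$ leaves at least one token after these blocks, so the last window meets no $u^i$.

Let $Z$ record all tokens outside the $u^i$. The windows meeting $u^i$ are exactly those contained in block $i$. Let $\Pi_*$ be the product of their transitions over all $r$ blocks. By commutativity, $\Pi$ is $\Pi_*$ times a function of $Z$. Hence $c$ is a function of $Y=(Z,\Pi_*)$.

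The matrix $\Pi_*$ is determined by $V^w$ window counts in $\{0,\dots,T\}$, so $H(\Pi_*)\le\mathcal E$.

Permuting the blocks preserves their joint law, fixes $\Pi_*$, and only reorders $Z$. The mutual information $I(u^i;\Pi_*\mid Z)$ is therefore the same for every $i$. The $u^i$ are independent of each other and of $Z$, so

$$r\,I(u;Y)=\sum_{i=1}^rI(u^i;\Pi_*\mid Z)\le I(u^1,\dots,u^r;\Pi_*\mid Z)\le\mathcal E.$$

**Step 3: Change of Measure.** For fixed $c$, changing one letter changes $L_c$ by at most $1$. Lem. 1 and the bounded-differences estimate (McDiarmid, 1989) give, for uniform $u'$ and $\theta>0$,

$$\ln\mathbb E\,e^{\theta L_c(u')}\le\theta\,\ell(m,V)+\theta^2m/8.$$

Now use $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^F$, with $P$ the law of $u$ given $Y$, $Q$ uniform, and $F=\theta L_{c(Y)}$. Averaging over $Y$ yields

$$\mathbb EL_{c(Y)}(u)\le\ell(m,V)+\frac{\theta m}8+\frac{\mathcal E}{\theta r}.$$

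Taking $\theta=\sqrt{8\mathcal E/(mr)}$ completes the proof. ∎

### A.3 Proof of Corollary 1

Take $\chi$ empty and average Thm. 1 over uniform $\pi_j\in[V]^{m-j}$. Then $\pi_jpus$ is a uniform word of length $n+|s|+m-j$, and its $n$-th token is $u_j$. The theorem thus bounds $\sum\mathrm{acc}_t$ over the $m$ positions starting at $n+|s|$.

Put $R=T-n$. We may assume $R\ge n$, since (5) is otherwise trivial. Use $|s|=w+im$ for $0\le i<G$, where $G=\lfloor(R-w+1)/m\rfloor$. These disjoint groups cover all but at most $n-1$ of the $R$ positions.

Let $\beta=m+2w-2$, so that $m\le\beta\le2n$. Group $i$ has

$$r\ge\max(1,im/\beta)\ge\frac{(i+1)m}{2\beta}.$$

The error terms therefore sum to at most

$$\sum_{i<G}\sqrt{\frac{\beta\mathcal E}{i+1}}\le2\sqrt{\beta\mathcal EG}\le2\sqrt{\frac{2n\mathcal ER}m}.$$

Add $G\,\ell(m,V)+n$, apply (2), and divide by $R$ to obtain (5).

Now let $w=1$. If $n$ divides $T$, no position is left over, and $\mathrm{Acc}_T\le\ell(n,V)/n$. Otherwise, apply Thm. 1 to the remaining $m'<n$ positions, with $|u|=m'$ and $|\pi_j|=n-j$. There are $\lceil R/n\rceil\le2R/n$ groups in total. By (2) and Cauchy–Schwarz,

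$$\sum_t\mathrm{acc}_t\le\frac RV+2\sqrt{R\cdot\frac{2R}n}\le\frac RV+\frac{3R}{\sqrt n}.\qquad∎$$

For the numerical ceiling, RSK and the hook-content formula give

$$\ell(5,V)=\sum_{\lambda\vdash5}\lambda_1\frac{(f^\lambda)^2}{120}\prod_{(i,j)\in\lambda}\Big(1+\frac{j-i}V\Big)=\frac{335+250V^{-1}+25V^{-2}-10V^{-3}}{120}.$$

At $V=128$ this is less than $2.808$.

### A.4 Proof of Proposition 1

Use the inputs of App. A.3 with $m=n$. Condition on the prefixes, on $s$, and on the empirical distribution $\nu$ of $u$. This fixes every $c_j$.

For every $u$, we have $\sum_jg(u_j)=n\langle\nu,g\rangle$, even though $g$ depends on $u$. Also $\mathbb E\,c_j(u_j)=\langle\nu,c_j\rangle$. The expected total loss is therefore

$$\mathbb E\sum_{j=1}^n\Big[\ln\sum_ve^{(g+c_j)(v)}-\langle\nu,g+c_j\rangle\Big].$$

Each bracket is the cross-entropy of $\mathrm{softmax}(g+c_j)$ under $\nu$, which is at least $H(\nu)$. ∎

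## B Proofs of the S4D Constructions

### B.1 Two Building Blocks

At position $t$, we say that $x_{t-i}$ and $z_{t-i}$ have *lag* $i$.

**Lemma 2.** *Let $K_0,\dots,K_{T-1}$ be functions from windows to $\mathbb R^V$, and let $\eta_1,\dots,\eta_T\in\mathbb R^V$. Some model with an S4D mixer has, for all $t\le T$,*

$$f_t=\eta_t+\sum_{i=0}^{t-1}K_i(z_{t-i}).$$

*Proof.* Absorb the biases by adding the constant $\eta_{i+1}-\eta_i$ to $K_i$, with $\eta_0=0$. Then choose the components as follows.

- **Embedding and convolution.** Embed token $x$ as the number $x$ in every channel, with padding $0$. Taps $1,V+1,\dots,(V+1)^{w-1}$ give an injective integer code $\iota(z)$. Finitely many features $\varphi(z)=\mathrm{ReLU}(\iota(z)-\theta)$ span all functions of the window. For $w=1$, one-hot embeddings serve as the features.
- **SSM.** Fix distinct $\rho_1,\dots,\rho_T\in(0,1)$. For each pair $(\varphi,\rho_k)$, one channel of state size $1$ computes $\sum_i\rho_k^i\,\varphi(z_{t-i})$.
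- **Output.** The Vandermonde matrix $(\rho_k^i)$ is invertible, so the products $\rho_k^i\varphi(z)$ span all functions of $(i,z)$ with $0\le i<T$. A linear output layer therefore gives the required logits. ∎

Next, choose integers $b\le m$ and $q$ with $(q-1)b\ge m$. Let $V_0,\dots,V_{q-1}$ be disjoint, possibly empty, subsets of $[V]$. *Block* $r\ge0$ consists of the lags $rb+1,\dots,(r+1)b$, and it uses the subset $V_{r\bmod q}$.

A *local rule* for a nonempty $V_k$ consists of vectors $G_k(u)$ and $c_{k,j}$ in $\mathbb R^{V_k}$, for $u\in[V]^b$ and $j\in[b]$. We require each $G_k(u)+c_{k,j}$ to have a unique maximizer.

**Lemma 3.** *Suppose that $b\le w$, or that each $G_k$ is a sum of functions of single letters. Then some S4D model behaves as follows for all $n<t\le T$. Let the target be the $j$-th letter of the word $u$ occupying block $r$, and let $k=r\bmod q$. The model predicts $\arg\max(G_k(u)+c_{k,j})$ if $V_k\ne\emptyset$, and token $1$ otherwise.*

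*Proof.* In Lem. 2, let $K_0=0$ and let every $K_i$ vanish on padded windows. Let the windows of block $r$ contribute $M^rG_k(u)$ on the coordinates $V_k$, where $M$ is large. If $b\le w$, the window at the block's smallest lag contains $u$ and contributes the whole vector. Otherwise, each window contributes the term for its last letter.

The target has lag $i=t-n$, and the unpadded windows are those of lag at most $i+m-1$. Suppose $i$ lies in block $r$. Since $b\le m$, all blocks up to $r$ contribute in full. Since $(q-1)b\ge m$, blocks from $r+q$ onward contribute nothing. The blocks in between use other coordinates.

The total on $V_k$ is thus $M^r(G_k(u)+O(1/M))$. Set $\eta_t=M^rc_{k,j}$ on $V_k$, and make it sufficiently negative elsewhere. There are finitely many local decisions, each with a unique maximizer, so a large $M$ preserves them all. If $V_k$ is empty, choose $\eta_t$ to force token $1$. ∎

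### B.2 Proof of Theorem 2

**Part (a).** Set

$$k=\lfloor\min(V/2,\sqrt m)\rfloor,\qquad q=k+1,\qquad b=\lceil m/k\rceil,\qquad a=\lfloor V/k\rfloor\ge2.$$

Let the first $k$ subsets have size $a$, and leave the last one empty. The local rule counts the occurrences $N_v$ of each token $v$ of its subset, with tie-breaking bias $-v/(2V)$. This rule is a sum over letters, so Lem. 3 applies.

The rule ignores the order of the block. Each position in a block with a nonempty subset therefore has accuracy $\mathbb E[\max_vN_v]/b$. Call two tokens of the subset $1$ and $2$. The advantage over $1/V$ is

$$\delta=\mathbb E[\max_vN_v-N_1]/b.$$

*Case $V\le2\sqrt m$.* The variable $X=N_2-N_1$ is a sum of $b$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $\sigma^2=2b/V\ge4m/V^2\ge1$, and $\mathbb EX^4\le3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|X|\ge\sigma/2$. Since $k\ge V/3$, we have $bV\le3m+V\le5m$. Hence

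$$\delta\ge\frac{\mathbb E|X|}{2b}\ge\frac1{\sqrt{8bV}}\ge\frac1{\sqrt{40m}}.$$

*Case $V>2\sqrt m$.* Here $k=\lfloor\sqrt m\rfloor$, $k\le b\le3k$ and $V-1\ge2k$. Thus

$$\Pr[N_1=0]\ge e^{-b/(V-1)}\ge e^{-3/2}.$$

Given $N_1=0$, each letter lies in the subset with probability $\frac{a-1}{V-1}\ge\frac{a-1}{k(a+1)}\ge\frac1{3k}$. Some letter does so with probability at least $1-e^{-1/3}$. Therefore

$$\delta\ge\frac{e^{-3/2}(1-e^{-1/3})}{3\sqrt m}\ge\frac1{50\sqrt m}.$$

In every initial segment of lags, at least half belong to blocks with nonempty subsets. The other positions have accuracy $1/V$. This proves (a).

**Part (b).** Let the positions be $t_0,\dots,t_0+m-1$. At each of them, let $u$ be the last $m$ letters of the window at lag $t_0-n$. At position $t_0+m-j$, the target is $u_j$.

In Lem. 2, let $K_{t_0-n}$ return the vector $g$ from Step 4 of App. A.1, for a longest weakly increasing subsequence of $u$. Set the other $K_i$ to zero, and put $\eta_{t_0+m-j}(v)=jv$. The accuracies sum to $\mathbb E\,\mathrm{lis}(u)=\ell(m,V)$.

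**Part (c).** Take $b=\min(w,\lfloor m^{3/4}\rfloor)$ and $q=\lceil m/b\rceil+1$. Let all subsets have size $a=\lfloor V/q\rfloor$. Then $q\sim m/b=o(V)$, so $a/V\sim b/m$.

By Step 4 of App. A.1, a local rule can be correct on a longest weakly increasing subsequence of the block's letters that lie in its subset. Lem. 3 applies because $b\le w$.

The number of these letters is binomial with mean $(1+o(1))b^2/m\to\infty$, so it concentrates around its mean. Given their positions, the letters are independent and uniform in the subset. By (3), each complete block contributes at least $(2-o(1))b/\sqrt m$ to $\sum_t\mathrm{acc}_t$. Complete blocks cover a fraction $1-o(1)$ of the positions, because $b=o(m)$ and $T-n\ge m$. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 3

**Constructions.** Apply Lem. 2 with $\eta_t=0$. Let $e(z)$ be the one-hot vector of the last letter of $z$.

For $n<w$, let $K_i(z)=e(z)$ if $z$ has exactly $w-n$ padding symbols, and $0$ otherwise. Only $z_n$ contributes, which proves (a).

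For $n=w$, let $K_i(z)=2^ie(z)$ on unpadded windows, and $0$ otherwise. The oldest unpadded window is $z_n$, and it outweighs all the others together.

**Lower bound in (b).** For $\alpha\in\{1,2\}^i$ with $1\le i\le k$, put

$$X(\alpha)=1^{w-1}\,\alpha_1\,1^{w-1}\,\alpha_2\cdots1^{w-1}\,\alpha_i\,1^w.$$

This word has length $(i+1)w\le T$ and target $\alpha_1$. Let $F(\alpha)$ be its final logit for token $1$ minus its final logit for token $2$.

The last window is $1^w$. The multiset of windows ending after the initial $1^{w-1}$ depends only on the content of $\alpha$. Since $X(a\alpha)=1^{w-1}a\,X(\alpha)$, equation (4) shows that $F(a\alpha)-F(\alpha)$ depends only on $a$ and that content.

Let $\gamma$ be the smallest winning margin. Let $\rho(i,j)$ be $\max F-\min F$ over words with $i$ ones and $j$ twos. For $i,j\ge1$, the words beginning with $1$ have $F\ge\gamma$ and range $\rho(i-1,j)$. Those beginning with $2$ have $F\le-\gamma$ and range $\rho(i,j-1)$. Hence

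$$\rho(i,j)\ge\rho(i-1,j)+\rho(i,j-1)+2\gamma,\qquad\rho(i,0)=\rho(0,j)=0.$$

Induction gives $\rho(i,j)\ge2\gamma\big(\binom{i+j}i-1\big)$. As $\max|F|\ge\rho/2$, taking $i=\lfloor k/2\rfloor$ and $j=k-i$ proves the bound.

**Part (c).** Take $p=1^{w-1}$, $s=1^w$ and $u\in\{12,21\}$. For $j=1,2$, let $\pi_j=1^{n-w+1-j}$. Each word $\pi_jpus$ has target $u_j$ and length in $(n,n+w+1]$.

Both choices of $u$ give the same last window and the same multiset of windows ending in $us$. They therefore give the same $c_1,c_2$ in (4). Only one of $12$ and $21$ has $\mathrm{lis}=2$, so by Lem. 1 at most one has $L_c=2$. The model errs on at least one of the four inputs. ∎

### C.2 Proofs of Theorem 4 and Corollary 2

**Step 1: Reconstruction.** Fix $n<t\le T$. Two substrings of length $w-1$ at different positions agree with probability $V^{-(w-1)}$, even if they overlap. So, except with probability at most $nT/V^{w-1}$, each $x_i\cdots x_{i+w-2}$ with $i\le n-w+1$ occurs only once in $x_1\cdots x_t$.

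On this event, $x_1\cdots x_{w-1}$ is the only word of length $w-1$ that begins an unpadded window and ends none. For $i=1,\dots,n-w+1$ in turn, exactly one unpadded window begins with $x_i\cdots x_{i+w-2}$, and it reveals $x_{i+w-1}$. A fixed function of the multiset of unpadded windows therefore returns $x_n$.

**Step 2: Realization in Mamba.** With state size $1$ and input and output matrices equal to $1$, an S6 channel computes $h_t=e^{-\lambda\Delta_t}h_{t-1}+\Delta_t\hat x_t$, where $\hat x_t$ is its convolved input.

- **Embedding and convolution.** Include the features of Lem. 2. They allow $\Delta=\mathrm{SoftPlus}(\mathrm{Linear}(\cdot))$ to be any positive function of the window. Add channels that embed every token as $1$ and have taps $1,-1$ at lags $0,1$. In these channels, $\hat x_t=\mathbb 1[t=1]$.
- **SSM.** Set $\Delta(z)=1$ on windows with exactly one real token, which occur only at $t=1$. Set $\Delta(z)=(T+1)^{\iota(z)}$ on all other windows. The base-$(T+1)$ digits of $\tau_t=\sum_{i=2}^t\Delta(z_i)$ give the multiset of unpadded windows. The $k$-th added channel uses $\lambda=k$, so its state is $e^{-k\tau_t}$.
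- **Output.** For $t\le T$, the number $\tau_t$ takes finitely many values. Use that many added channels. By Vandermonde invertibility, their states span all functions of $\tau_t$. The output layer returns the one-hot vector of the prediction from Step 1.

This proves Thm. 4.

For Cor. 2, first note that $n/(T-n)=o(n^{-1/2})$. If $w\le(1-\varepsilon)\log_VT$, then $m\sim n$ and $n\mathcal E/(T-n)\le T^{-\varepsilon+o(1)}$, so (5) matches Thm. 2(a). If $w\ge(1+\varepsilon)\log_VT$, the error in Thm. 4 is at most $T^{-\varepsilon+o(1)}$. For an S4D mixer, $\mathcal E=0$ at every width, so (5) and Thm. 2(a) match throughout. ∎
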